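# Convex approximations of two-stage mixed-integer recourse models: which convex risk measures admit them?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer recourse models with a law invariant coherent risk measure of finite maximum distortion are known to be nearly convex when the density of the right-hand side has small total variation. We determine for which convex risk measures this holds. We work on an atomless probability space and consider complete recourse models with a fixed integer recourse matrix, fixed costs that are nonzero for the integer variables, and an integrality gap that oscillates on at least one basis cone. In every such model, the worst-case error of the best convex approximation vanishes with the total variation if and only if two conditions hold: rare events receive vanishing weight, and large mean-zero noise lowers the risk by only a vanishing fraction of its size. For risk measures that are coherent or law invariant we find the exact order of the error, with constants independent of the risk measure, and the α-approximation attains it. In particular, a coherent risk measure admits a vanishing error only if it is law invariant, and a linear error bound only under the known hypotheses. For the entropic risk measure, no convex approximation has a vanishing worst-case error.

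**Keywords** Stochastic programming · Mixed-integer recourse · Convex risk measures · Law invariance · Lower bounds

## 1 Introduction

In a two-stage recourse model, a decision is fixed before the data are known and is corrected afterwards at a cost. If some corrections must be integer, we obtain a mixed-integer recourse (MIR) model. If the random cost is evaluated by a risk measure $\rho$, the model is called risk-averse. The objective function of such a model is typically non-convex.

A well-studied remedy is to replace the objective by a convex function and to bound the error. For risk-neutral models this was done for simple integer recourse [1], totally unimodular recourse [2] and general MIR models [3–5]; see [6] for recent work. In [2–5] the error is at most a multiple of the total variation $\delta$ of the density of the right-hand side $h$. The approach was carried over to the conditional value-at-risk (CVaR) in [7].

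Van Beesten, Romeijnders and Roodbergen [8] treat all law invariant coherent risk measures. They prove that the α-approximation has error at most $C\phi^*\delta$, where $\phi^*$ is the maximum probability distortion of $\rho$. They close by asking whether more information about $\rho$ gives better bounds, and whether the approach reaches beyond the law invariant coherent case.

We answer both questions for the worst-case error, within the class of convex risk measures. Let $e(\delta)$ be the worst-case error of the best convex approximation, over all bounded $h$ with total variation at most $\delta$. Let $e_\alpha(\delta)$ be the worst-case error of the α-approximation. We use two characteristics of $\rho$:

- the *tail weight* $\tau(\delta)$, the largest weight that $\rho$ can put on an event of probability $\delta$;
- the *noise defect* $\kappa(t)$, the largest decrease in risk that mean-zero noise of size $t$ can cause, divided by $t$. Its limit as $t\to\infty$ is $\kappa_\infty$.

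For every model satisfying the assumptions listed in the abstract, every convex risk measure and every $\delta\in(0,1]$, we prove

$$C_1\big(\kappa_\infty+\tau(\delta)\big)\;\le\; e(\delta)\;\le\; e_\alpha(\delta)\;\le\; C_2\inf_{L\ge1}\big\{\kappa(L)+\tau(L\delta)\big\}. \tag{1}$$

The constants depend on the second-stage problem only.

The main contribution is the lower bound, which applies to all convex approximations. The closest earlier results are the optimal worst-case bound for risk-neutral totally unimodular models in [2], and Example 2 in [8], which shows tightness for the α-approximation in one CVaR instance. Our bound yields a converse to Theorem 1 of [8]: for coherent $\rho$, a linear error bound holds *only if* $\rho$ is law invariant and $\phi^*<\infty$. Without law invariance, the error of a coherent model does not even tend to zero. The statement concerns a fixed $\rho$ and a worst-case $h$, so it does not conflict with [9], where ambiguity sets are tailored to $h$ to obtain convexity.

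The second contribution is the upper bound. It needs neither law invariance nor positive homogeneity, so the Kusuoka representation used in [8] is unavailable. We keep the decomposition into basis cones from [3], and pass between the true and the approximate cost by averaging distant outcomes.

Finally, we draw the consequences. The bounds in (1) identify the convex risk measures with vanishing error. They match for every risk measure that is coherent or law invariant. They also allow random first-stage costs that depend arbitrarily on $h$, at a sharp rate $\sqrt\delta$. Unlike [8], we do not treat general random second-stage costs or technology matrices.

Section 2 sets up the model and defines $\tau$ and $\kappa$. Sections 3 and 4 prove the upper and the lower bound. Section 5 gives the characterization and special cases, and Sect. 6 lists what remains open.

## 2 Problem definition

### 2.1 Risk-averse MIR model

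Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, and let $\|\cdot\|$ be the norm of $L^\infty=L^\infty(\Omega,\mathcal F,\mathbb P)$.

**Definition 1** A function $\rho:L^\infty\to\mathbb R$ is a *convex risk measure* if it is convex, monotone, and satisfies $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$. It is *coherent* if it is also positively homogeneous. It is *law invariant* if $\rho(X)$ depends only on the distribution of $X$.

Every convex risk measure satisfies $|\rho(X)-\rho(X')|\le\|X-X'\|$. We study the model $\min_{x\in\mathcal X}\{c^Tx+Q(x)\}$, where

$$Q(x):=\rho\big(v(h-x)\big),\qquad v(s):=\min\{q^Ty\mid Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{\bar n_2}\},$$

and $h$ is a bounded random vector in $\mathbb R^m$. Our upper bounds hold at every $x\in\mathbb R^m$, so $x$ may be replaced by $Tx$ for any fixed matrix $T$.

**Assumption 1** The data $q$ and $W$ are fixed, and

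(a) $v$ is finite on $\mathbb R^m$;

(b) $W$ is integer;

(c) $q_j\neq0$ for every integer variable $y_j$.

Parts (a) and (b) are standard. Part (c) cannot be omitted; see Remark 2.

### 2.2 Convex approximation

Let $B^k$, $k\in K$, be the dual feasible bases of the LP-relaxation $v_{LP}$, and let $\lambda^k$ be the corresponding dual vertices. The cones $\Lambda^k:=\{s\mid (B^k)^{-1}s\ge0\}$ cover $\mathbb R^m$. We have $v_{LP}(s)=\max_k(\lambda^k)^Ts$, and index $k$ attains the maximum on $\Lambda^k$. Put

$$\Lambda^k(r):=\{s\mid s+[-r,r]^m\subseteq\Lambda^k\},\qquad D:=\prod_k|\det B^k|.$$

Dropping the non-negativity of the basic variables gives the Gomory relaxation of $v$. We write its value as $(\lambda^k)^Ts+\psi^k(s)$.

**Definition 2** ([4, 8]) For $\alpha\in\mathbb R^m$, the *α-approximation* is $\tilde Q_\alpha(x):=\rho(\tilde v_\alpha(h,x))$, where

$$\tilde v_\alpha(h,x):=\max_{k\in K}\{(\lambda^k)^T(h-x)+\psi^k(h-\alpha)\}.$$

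The function $\tilde Q_\alpha$ is convex because $\rho$ is convex and monotone. The next lemma collects known structure.

**Lemma 1** *There are constants $\Gamma\ge1$ and $r_0>0$ such that for all $k\in K$:*

*(i) $\psi^k$ is $D\mathbb Z^m$-periodic, continuous almost everywhere, and $0\le\psi^k\le\Gamma$. If $\lambda^k=0$, then $\psi^k\equiv0$.*

*(ii) Both $v(h-x)$ and $\tilde v_\alpha(h,x)$ lie between $v_{LP}(h-x)$ and $v_{LP}(h-x)+\Gamma$.*

*(iii) If $h-x\in\Lambda^k(r_0)$, then*

$$v(h-x)=(\lambda^k)^T(h-x)+\psi^k(h-x),\qquad \tilde v_\alpha(h,x)=(\lambda^k)^T(h-x)+\psi^k(h-\alpha).$$

**Proof** Periodicity and the first identity in (iii) are Theorem 2.9 of [3]. The bound $v\le v_{LP}+\Gamma$ is due to [10]; see Lemma 6 of [5]. Together with non-negativity of the reduced costs, they give $0\le\psi^k\le\Gamma$ and (ii).

In the Gomory relaxation the non-basic variables can be taken at most $D$. Hence $\psi^k$ is locally a minimum of finitely many polyhedral functions, and so is continuous almost everywhere. If $\lambda^k=0$, the basic variables have zero cost. They are then continuous by Assumption 1(c), so $\psi^k\equiv0$.

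For the second identity, let $s\in\Lambda^k(r_0)$. If $\lambda^l\ne\lambda^k$, then $(\lambda^k-\lambda^l)^Ts\ge r_0\|\lambda^k-\lambda^l\|_1\ge\Gamma$ once $r_0$ is large enough. If $\lambda^l=\lambda^k$, then $\psi^l(s)\le v(s)-(\lambda^l)^Ts=\psi^k(s)$, and so $\psi^l\le\psi^k$ everywhere by periodicity. □

The lower bound needs one more assumption, which says that the integrality gap oscillates.

**Assumption 2** For some $k\in K$, the function $\psi^k$ is not almost everywhere constant.

Under Assumption 1(a)–(b), both Assumption 1(c) and Assumption 2 hold for every pure integer model $\min\{q^Ty\mid Wy\ge s\}$ with $q>0$. Indeed, the slack variables are continuous, $v$ is constant on open unit cubes with integer corners, and some $\lambda^k$ is nonzero. This includes simple integer recourse (SIR), where $v(s)=\lceil s\rceil^+$.

For $f:\mathbb R^m\to\mathbb R$, let

$$\mathrm{TV}(f):=\sum_{i=1}^m\int|\Delta|f(\cdot\,;s_{-i})\,ds_{-i},$$

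where $|\Delta|$ denotes total variation along a line. For a density, this is the quantity $\sum_i\mathbb E[|\Delta|f_i(\cdot|h_{-i})]$ used in [8]. It is a translation invariant seminorm, and

$$\int|f(s+u)-f(s)|\,ds\le\|u\|_\infty\mathrm{TV}(f). \tag{2}$$

**Definition 3** Let $\mathcal H_\delta$ be the set of bounded random vectors on $\Omega$ that have a density $f$ with $\mathrm{TV}(f)\le\delta$. Define

$$e(\delta):=\sup_{h\in\mathcal H_\delta}\ \inf_{\hat Q\text{ convex}}\|Q-\hat Q\|_\infty,\qquad e_\alpha(\delta):=\sup_{h\in\mathcal H_\delta}\|Q-\tilde Q_\alpha\|_\infty .$$

### 2.3 Tail weight and noise defect

The recession function $\rho^\infty(Y):=\lim_{t\to\infty}\rho(tY)/t$ is a coherent risk measure, and it equals $\rho$ if $\rho$ is coherent. By convexity, $\rho(X+Y)\le\rho(X)+\rho^\infty(Y)$.

**Definition 4** The *tail weight* and the *noise defect* of $\rho$ are

$$\tau(\delta):=\sup_{\mathbb P(A)\le\delta}\rho^\infty(1_A),\qquad \kappa(t):=\frac1t\sup\big\{\rho(Z)-\rho(Z+tY)\big\},\quad t>0.$$

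The second supremum is over finite partitions $\mathcal P$ of $\Omega$, $\mathcal P$-measurable $Z$, and $Y$ with $\|Y\|\le1$ and $\mathbb E[Y|\mathcal P]=0$.

Both take values in $[0,1]$. By definition,

$$\rho(\mathbb E[X|\mathcal P])\le\rho(X)+t\kappa(t)\quad\text{whenever }\|X-\mathbb E[X|\mathcal P]\|\le t. \tag{3}$$

Thus $\kappa$ measures the failure of *dilatation monotonicity* [11], the property that $\rho(\mathbb E[X|\mathcal G])\le\rho(X)$ for all sub-σ-algebras $\mathcal G$.

**Lemma 2** *If $0\le Y\le1$ and $\mathbb E[Y]\le\delta$, then $\rho^\infty(Y)\le\tau(\delta)$. Moreover, $\tau(a\delta)\le a\tau(\delta)$ for $a\ge1$. In particular, $\tau(\delta)\ge\delta$ for $\delta\le1$.*

**Proof** Approximating from below, we may take $Y$ simple. Let $U$ be uniform on $[0,1)$ and independent of $Y$, and put $A_j:=\{(U+j/n)\bmod 1<Y\}$. Then $\mathbb P(A_j)=\mathbb E[Y]$ and $\frac1n\sum_{j=1}^n1_{A_j}\ge Y-\frac1n$. Hence $\rho^\infty(Y)\le\tau(\delta)+1/n$ for every $n$. For the second claim take $Y=1_A/a$. For the third use $\tau(1)=1$. □

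We will twice cut an event $A$ into $n$ equally likely cells $A^1,\dots,A^n$, such that the values of $Y$ on $A^i$ are at most those on $A^{i+1}$. We call these *ordered cells*. If $\|Y\|\le1$, the oscillations of $Y$ on the cells add up to at most 2. If also $\mathbb E[Y|A]=0$, it follows that

$$\sum_{i=1}^n\operatorname{ess\,inf}_{A^i}Y\ge-2. \tag{4}$$

**Lemma 3** *The function $\kappa$ is non-increasing, so $\kappa_\infty:=\lim_{t\to\infty}\kappa(t)$ exists. If $\rho$ is coherent, then $\kappa$ is constant. Moreover, $\kappa\equiv0$ if and only if $\rho$ is law invariant.*

**Proof** The first claim follows from convexity of $t\mapsto\rho(Z+tY)$, and the second from scaling $Z$.

Let $\rho$ be law invariant. Cut each member of $\mathcal P$ into $n$ ordered cells, and replace $Y$ by its essential infimum on each cell. This does not increase $\rho(Z+tY)$. Shifting the new values cyclically over the cells gives $n$ identically distributed versions of $Z+tY$. By (4), their average is at least $Z-2t/n$. Hence $\rho(Z+tY)\ge\rho(Z)-2t/n$ for all $n$.

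Conversely, let $\kappa\equiv0$. Given $X$ and $\mathcal G$, choose a finite partition $\mathcal P\subseteq\mathcal G$ on whose members $\mathbb E[X|\mathcal G]$ varies by at most $\varepsilon$. Adding the noise $X-\mathbb E[X|\mathcal G]$ to $Z=\mathbb E[X|\mathcal P]$ shows that $\rho(\mathbb E[X|\mathcal G])\le\rho(X)+2\varepsilon$. So $\rho$ is dilatation monotone. Cherny and Grigoriev [12] prove that on an atomless probability space every dilatation monotone convex risk measure on $L^\infty$ is law invariant. □

## 3 Error bound for convex risk measures

Away from the boundaries of the cones, $\tilde v_\alpha-v$ is periodic with mean zero. We pair the outcomes where it is positive with distant, more expensive outcomes where it is negative. Averaging paired outcomes moves both in the desired direction, and (3) controls the effect on the risk. Outcomes without a partner are rare and are charged to $\tau$.

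**Lemma 4** *Let $X,Y\in L^\infty$ with $\|Y\|\le\Gamma$, and let $L\ge2\Gamma$. Let $(A_j,A'_j)$ be finitely many pairs of events, with the $A_j$ pairwise disjoint and the $A_j'$ pairwise disjoint. Suppose that*

$$L\le X(\omega')-X(\omega)\le3L\qquad\text{for all }\omega\in A_j,\ \omega'\in A'_j .$$

*Put $a_j:=\mathbb E[Y^+1_{A_j}]$, $a_j':=\mathbb E[Y^-1_{A_j'}]$ and $\eta:=\mathbb E[Y^+]-\sum_j\min\{a_j,a_j'\}$. Then*

$$\rho(X+Y)\le\rho(X)+6\Gamma\kappa(L)+\Gamma\tau(\eta/\Gamma).$$

**Proof** Take a finite partition $\mathcal P$ that refines the $A_j$, the $A_j'$ and $\{Y>0\}$, and on whose members $X$ and $Y$ vary arbitrarily little. Conditioning on $\mathcal P$ preserves the hypotheses and the value of $\eta$. We may therefore assume that $X$ and $Y$ are $\mathcal P$-measurable. Discard the pairs with $a_ja_j'=0$.

Call $G\in\mathcal P$ a *source* of pair $j$ if $G\subseteq A_j$ and $Y>0$ on $G$. Call $G'\in\mathcal P$ a *sink* of pair $j$ if $G'\subseteq A'_j$ and $Y<0$ on $G'$. Each member of $\mathcal P$ has at most one such role. For a source $G$ and a sink $G'$ of pair $j$, set

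$$\varphi_{GG'}:=\frac{\mathbb E[Y^+1_G]\,\mathbb E[Y^-1_{G'}]}{\max\{a_j,a_j'\}},\qquad p_{GG'}:=\frac{L\,\varphi_{GG'}}{\Gamma\,(X|_{G'}-X|_G)}\le\frac{\varphi_{GG'}}{\Gamma}.$$

We have $\sum_{G'}\varphi_{GG'}\le\Gamma\,\mathbb P(G)$ and $\sum_G\varphi_{GG'}\le\Gamma\,\mathbb P(G')$. So we can cut a piece of probability $p_{GG'}$ from each of $G$ and $G'$, with all pieces disjoint.

Let $X^*$ arise from $X$ by averaging over each two matching pieces. Then $X^*$ is a conditional expectation of $X$ with respect to a finite partition. The difference $X^*-X$ lies in $[0,3L/2]$ on sources and in $[-3L/2,0]$ on sinks, and is zero elsewhere. Each match changes $\mathbb E[X1_G]$ by $L\varphi_{GG'}/(2\Gamma)$, and $\mathbb E[X1_{G'}]$ by the opposite amount. Therefore

$$\mathbb E[X^*|\mathcal P]=X+\frac{L}{2\Gamma}Y'.$$

Here $Y'$ equals $Y\min\{a_j,a_j'\}/a_j$ on the sources of pair $j$, equals $Y\min\{a_j,a'_j\}/a'_j$ on its sinks, and is zero elsewhere.

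Applying (3) twice with $t=3L/2$ gives $\rho(X+\frac L{2\Gamma}Y')\le\rho(X)+3L\kappa(L)$. Since $2\Gamma/L\le1$, convexity yields $\rho(X+Y')\le\rho(X)+6\Gamma\kappa(L)$. Finally, $Y\le Y'+(Y^+-Y'^+)$. The term in parentheses lies in $[0,\Gamma]$ and has mean $\eta$, so Lemma 2 completes the proof. □

From now on, let $H:=\Gamma+D\max_k\|\lambda^k\|_1$.

**Theorem 1** *Under Assumption 1 there is a constant $C_2$, depending only on the second-stage problem, such that for every convex risk measure and all $\alpha\in\mathbb R^m$, $\delta>0$ and $L\ge1$,*

$$e_\alpha(\delta)\le C_2\big(\kappa(L)+\tau(L\delta)\big).$$

**Proof** Below, $C$ denotes constants that depend only on the second-stage problem. Fix $h\in\mathcal H_\delta$ and $x$, and let $f$ be the density of $h-x$. Let $X$ be either of $v(h-x)$ and $\tilde v_\alpha(h,x)$, and let $X+Y$ be the other. It suffices to bound $\rho(X+Y)-\rho(X)$ from above.

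By Lemma 1, $\|Y\|\le\Gamma$. On $\{h-x\in\Lambda^k(r_0)\}$ we have $Y=g^k(h-x)$, where

$$g^k(s):=\pm\big(\psi^k(s+x-\alpha)-\psi^k(s)\big).$$

This function is periodic with mean zero, and it vanishes if $\lambda^k=0$.

Put $L':=2HL$. For $\lambda^k\neq0$, choose a coordinate $i$ that maximizes $|\lambda^k_i|$, and an integer multiple $b^k$ of $De_i$ with

$$L'+H\le(\lambda^k)^Tb^k\le L'+2H.$$

Make this choice depend only on the vector $\lambda^k$. Then $r:=r_0+D+\max_k\|b^k\|_\infty\le CL$.

Tile $\mathbb R^m$ by the cubes $z+[0,D)^m$, $z\in D\mathbb Z^m$. For each cube $S$ that meets some $\Lambda^k(r)$, fix one such $k$. If $\lambda^k=0$, then $Y=0$ on $\{h-x\in S\}$. Otherwise, form the pair

$$A_S:=\{h-x\in S\},\qquad A'_S:=\{h-x\in S+b^k\}.$$

Only finitely many $A_S$ have positive probability, and we ignore the others.

Both $S$ and $S+b^k$ lie in $\Lambda^k(r_0)$. By Lemma 1(iii), every difference $X(\omega')-X(\omega)$ is within $H$ of $(\lambda^k)^Tb^k$, and hence in $[L',3L']$. If $S+b^k=\hat S+b^l$, then $\Lambda^k$ and $\Lambda^l$ share an open set. In that case $\lambda^k=\lambda^l$, so $S=\hat S$. Thus the $A'_S$ are disjoint, and Lemma 4 applies with $L'$ and

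$$\eta\le\Gamma\,\mathbb P\Big(h-x\notin\bigcup_k\Lambda^k(r)\Big)+\sum_S(a_S-a'_S)^+. \tag{5}$$

A point outside all $\Lambda^k(r)$ is within $\ell_\infty$-distance $r$ of a facet hyperplane of some cone. For a suitable coordinate direction, the corresponding slab meets each line in an interval of length at most $2mr$. On almost every such line, $f$ is at most half its total variation. So each slab has probability at most $mr\delta$, and the first term in (5) is at most $CL\delta$.

For the second term, periodicity and $\int_Sg^k=0$ give

$$a_S-a'_S=D^{-m}\!\int_S\!\int_S g^k(s)\big(f(s)-f(s')\big)\,ds'ds+\int_S (g^k)^-(s)\big(f(s)-f(s+b^k)\big)\,ds.$$

We take absolute values, sum over $S$, and use (2). This bounds the second term in (5) by $\Gamma\big(2^mD+\sum_k\|b^k\|_\infty\big)\delta\le CL\delta$.

Hence $\eta\le CL\delta$. The result follows from Lemma 4, $\kappa(L')\le\kappa(L)$ and Lemma 2. □

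**Remark 1** The bound extends in two ways.

First, let $(q,T)$ have finite support and be independent of $h$, with Assumption 1 holding in each scenario. Then we form the pairs within each scenario.

Second, let $\rho$ be a real-valued convex risk measure on $L^p$, $1\le p<\infty$, and let $h\in L^p$ be unbounded. Set $X$ and $Y$ to zero when $h-x$ lies outside a large union of cubes, and keep only the pairs inside it. The extra term in (5) tends to zero as the union grows. We can pass to the limit because such a $\rho$ is norm continuous [13].

## 4 Lower bound for arbitrary convex approximations

We look for a dispersed $h$ whose position within a period cube is correlated with the weights that $\rho$ assigns to outcomes. The difficulty is that these weights change when $h$ changes. We therefore first shift $h$ by lattice vectors, to a point where $\rho$ is nearly affine in the relevant directions. Only then do we choose the positions.

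The first lemma finds that point. It is an elementary convex instance of the affine approximation of Lipschitz functions studied in [14].

**Lemma 5** *For all $N_0\in\mathbb N$ and $d,\varepsilon>0$ there is $\bar\ell\in\mathbb N$ with the following property. Let $N\le N_0$, and let $F:\mathbb R^N\to\mathbb R$ be convex and 1-Lipschitz for $\|\cdot\|_\infty$. Then there is $\ell\in\{0,\dots,\bar\ell\}^N$ such that every $\zeta\in\partial F(d\ell)$ satisfies*

$$0\le F(d\ell+u)-F(d\ell)-\zeta^Tu\le\varepsilon\qquad\text{for }\|u\|_\infty\le H. \tag{6}$$

**Proof** Let $J\ge N_0H$ be an integer multiple of $d$, and let $p\ge2JN_0/\varepsilon$ be an integer. The second differences

$$\Delta_i(z):=F(z+Je_i)-2F(z)+F(z-Je_i)$$

are non-negative. Along each line in direction $e_i$ of the grid $J\{1,\dots,p\}^N$, their sum telescopes to at most $2J$. So some grid point $z=d\ell$ has $\sum_i\Delta_i(z)\le2JN/p\le\varepsilon$.

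The middle expression in (6) is convex and non-negative in $u$. Its values at $\pm Je_i$ add up to $\Delta_i(z)$. It is therefore at most $\varepsilon$ for $\|u\|_1\le J$. Take $\bar\ell:=pJ/d$. □

The second lemma is a rearrangement inequality. For $z\in\mathbb R^n$ with $n$ even, let $\operatorname{dev}(z):=\min_\mu\sum_i|z_i-\mu|$. This equals the sum of the largest $n/2$ entries minus the sum of the others.

**Lemma 6** *Let $n$ be even and $\zeta,w\in\mathbb R^n$, and let $\bar w$ be the mean of the entries of $w$. Then some permutation $\pi$ satisfies*

$$\sum_i\zeta_iw_{\pi(i)}\le\bar w\sum_i\zeta_i-\frac1n\operatorname{dev}(\zeta)\operatorname{dev}(w).$$

**Proof** The two halves of $w$ have means $\bar w\pm\operatorname{dev}(w)/n$. Consider the permutations that match the larger half of $\zeta$ with the smaller half of $w$. The average of the left-hand side over these permutations equals the right-hand side. □

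**Theorem 2** *Under Assumptions 1 and 2 there is a constant $C_1>0$, depending only on the second-stage problem, with the following property. For every convex risk measure and every $\delta\in(0,1]$ there is $h\in\mathcal H_\delta$ such that every convex function $\hat Q$ satisfies*

$$\sup_{x\in[0,D]^m}|Q(x)-\hat Q(x)|\ge C_1\big(\kappa_\infty+\tau(\delta)\big).$$

**Proof** Let $k$ be as in Assumption 2. Write $\lambda=\lambda^k$ and $\psi=\psi^k$, and let $\bar\psi$ be the mean of $\psi$. By Lemma 1(i), $\lambda\ne0$, so we can choose $b\in\{\pm De_1,\dots,\pm De_m\}$ with $d:=\lambda^Tb>0$.

The function $\psi$ is continuous almost everywhere and is not almost everywhere constant. Hence there are $a,\sigma\in(0,1]$ and a cube $S_0=s_0+[0,\sigma)^m\subseteq[0,D)^m$ with

$$\psi\le\bar\psi-a\ \text{ on }S_0,\qquad \min_\mu D^{-m}\!\int_{[0,D)^m}|\psi-\mu|\ge2a .$$

Put $\eta:=\sigma\delta/(4m)$, $\gamma:=\max\{\kappa_\infty,\tau(\eta)\}>0$ and $\varepsilon:=a\gamma/12$.

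*Step 1: parameters.* Split $[0,D)^m$ into $n=\nu^m$ cubes $S_i=s_i+[0,D/\nu)^m$, with $\nu$ even, and let $w_i:=\sup_{S_i}\psi$. Since $\psi$ is Riemann integrable, we can choose $\nu$ so large that $6/n\le\varepsilon$ and $\frac1n\sum_i(w_i-\inf_{S_i}\psi)\le\varepsilon$. As $\varepsilon\le a$, this gives

$$\bar w\le\bar\psi+\varepsilon,\qquad \frac1n\sum_i\inf_{S_i}\psi\ge\bar\psi-\varepsilon,\qquad \frac1n\operatorname{dev}(w)\ge a. \tag{7}$$

Let $\bar\ell$ be given by Lemma 5 for $N_0:=1+n(2n+1)^n$. Choose $M\in\mathbb N$ with

$$\frac{2m(1+2\bar\ell\nu)}{MD}\le\frac\delta2,$$

and put $H_0:=(\bar\ell+1)d+MD\|\lambda\|_1$.

*Step 2: a direction of decrease.* There are $t\ge2H_0/\varepsilon$, a finite partition $\mathcal P$, a $\mathcal P$-measurable $Z$, and $Y$ with $\|Y\|\le1$, such that

$$\rho(Z+tY)\le\rho(Z)-t(\gamma-\varepsilon), \tag{8}$$

and such that $\mathbb E[Y|A]=0$ for all $A\in\mathcal P$, except possibly for one member $A_0$ with $\mathbb P(A_0)\le\eta$.

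If $\gamma=\kappa_\infty$, this holds without an exceptional member, because $\kappa(t)\ge\kappa_\infty$. All terms with index 0 are then omitted below. Otherwise, choose $A_0$ with $\mathbb P(A_0)\le\eta$ and $\rho^\infty(1_{A_0})>\gamma-\varepsilon$. Take $\mathcal P=\{A_0,A_0^c\}$, $Z=t1_{A_0}$ and $Y=-1_{A_0}$, with $t$ large.

Cut each $A\in\mathcal P\setminus\{A_0\}$ into ordered cells $A^1,\dots,A^n$. Let $\theta_i$ be the essential infimum of $Y$ on $A^i$, rounded down to a multiple of $1/n$. We call $\theta=(\theta_1,\dots,\theta_n)$ the *type* of $A$. There are at most $(2n+1)^n$ types, and (4) gives $\sum_i\theta_i\ge-3$.

Let $\Omega_{\theta i}$ be the union of the cells $A^i$ over all $A$ of type $\theta$. Together with $A_0$, the non-empty sets $\Omega_{\theta i}$ partition $\Omega$ into $N\le N_0$ parts. For $u\in\mathbb R^N$, let $\langle u\rangle$ be the random variable equal to $u_{\theta i}$ on $\Omega_{\theta i}$ and to $u_0$ on $A_0$. The vector $y$ with $y_{\theta i}:=\theta_i$ and $y_0:=-1$ satisfies $\langle y\rangle\le Y$.

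*Step 3: linearization.* Since the space is atomless, there is a random vector $U$ with the following conditional distributions. Given any cell $A^i$, it is uniform on $D\{0,\dots,M-1\}^m+[0,D/\nu)^m$. Given $A_0$, it is uniform on $[0,\sigma)^m$. Define

$$X_0:=d\lfloor Z/d\rfloor+\lambda^TU,\qquad F(u):=\rho(X_0+\langle u\rangle).$$

Take $\ell$ from Lemma 5 and $\zeta\in\partial F(d\ell)$. Monotonicity and translation equivariance make $\zeta$ a probability vector. Since $\|X_0+d\langle\ell\rangle-Z\|\le H_0$, inequality (8) gives

$$t\,\zeta^Ty\le F(d\ell+ty)-F(d\ell)\le\rho(Z+tY)-\rho(Z)+2H_0\le-t(\gamma-2\varepsilon).$$

Let $\mu_\theta$ be a median of $\zeta_\theta:=(\zeta_{\theta i})_{i=1}^n$. Then $0\le\mu_\theta\le\frac2n\sum_i\zeta_{\theta i}$, and

$$-\sum_i\zeta_{\theta i}\theta_i\le\operatorname{dev}(\zeta_\theta)+3\mu_\theta .$$

Summing over the types and using $6/n\le\varepsilon$, we obtain

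$$\zeta_0+\sum_\theta\operatorname{dev}(\zeta_\theta)\ge\gamma-3\varepsilon. \tag{9}$$

*Step 4: the right-hand side.* For each type, let $\pi_\theta$ be the permutation from Lemma 6 for $\zeta_\theta$ and $w$. Let $\xi:=s_{\pi_\theta(i)}$ on $\Omega_{\theta i}$ and $\xi:=s_0$ on $A_0$. Define

$$h:=h_0+\big(\lfloor Z/d\rfloor+\langle\ell\rangle\big)b+U+\xi,$$

where $h_0\in D\mathbb Z^m$ lies so deep in $\Lambda^k$ that $h\in\Lambda^k(r_0+D)$ almost surely.

We check that $h\in\mathcal H_\delta$. Given $A_0$, the vector $h$ is uniform on a cube of side $\sigma$. This contributes at most $\eta\cdot2m/\sigma=\delta/2$ to the total variation. Given a member $A$ of type $\theta$, the density of $h$ is a translate of

$$(MD)^{-m}\sum_{i=1}^n\ \sum_{z\in D\{0,\dots,M-1\}^m}1_{S_{\pi_\theta(i)}+z+\ell_{\theta i}b}.$$

For $\ell=0$ this is the uniform density on $[0,MD)^m$, with total variation $2m/(MD)$. For each $i$, the shift by $\ell_{\theta i}b$ adds or removes at most $2\bar\ell M^{m-1}$ small cubes. The indicator of a small cube has total variation $2m(D/\nu)^{m-1}$. So the conditional density has total variation at most $2m(1+2\bar\ell\nu)/(MD)\le\delta/2$. Mixing over $\mathcal P$ gives $h\in\mathcal H_\delta$.

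*Step 5: non-convexity.* By Lemma 1(iii), for $x\in[0,D]^m$,

$$Q(x)+\lambda^Tx=R(x):=\rho\big(\lambda^Th+\psi(h-x)\big),$$

and $R$ is $D\mathbb Z^m$-periodic. Modulo $D\mathbb Z^m$, the points $h-s_1,\dots,h-s_n$ visit each of $S_1,\dots,S_n$ once. By convexity of $\rho$ and (7), some $j$ therefore satisfies

$$R(s_j)\ge\rho(\lambda^Th)+\bar\psi-\varepsilon. \tag{10}$$

To bound $R(0)$, define $u\in\mathbb R^N$ by $\langle u\rangle=\lambda^T\xi$. Define $w'$ by $w'_{\theta i}:=w_{\pi_\theta(i)}$ and $w'_0:=\bar\psi-a$. Then

$$\lambda^Th=\lambda^Th_0+X_0+\langle d\ell+u\rangle,\qquad \psi(h)\le\langle w'\rangle,$$

and both $u$ and $u+w'$ have $\ell_\infty$-norm at most $H$. Using (6), then Lemma 6 with (7), and then (9), we find

$$\begin{aligned}R(0)-\rho(\lambda^Th)&\le F(d\ell+u+w')-F(d\ell+u)\le\zeta^Tw'+\varepsilon\\&\le\bar\psi+2\varepsilon-a\Big(\zeta_0+\sum_\theta\operatorname{dev}(\zeta_\theta)\Big)\le\bar\psi-a\gamma+5\varepsilon .\end{aligned}$$

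With (10), this gives $R(s_j)-R(0)\ge a\gamma-6\varepsilon=a\gamma/2$.

The point $s_j$ is a convex combination of the vertices of $[0,D]^m$, and $R=R(0)$ at all these vertices. Hence every convex function differs from $R$ by at least $a\gamma/4$ somewhere on $[0,D]^m$. The same then holds for $Q$. By Lemma 2, $\gamma\ge\frac{\sigma}{8m}(\kappa_\infty+\tau(\delta))$, so we can take $C_1:=a\sigma/(32m)$. □

The obstruction also affects solutions. Take $\mathcal X=[0,D]^m$ and $c=\lambda$ in the instance above. For every $\alpha$, the function $c^Tx+\tilde Q_\alpha(x)$ is constant on $\mathcal X$. So $s_j$ is optimal for the α-approximation, while its true optimality gap is at least $2C_1(\kappa_\infty+\tau(\delta))$.

## 5 Characterization and special cases

Theorems 1 and 2 prove (1). They lead to the following characterization.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold, and let $\rho$ be a convex risk measure.*

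*(i) As $\delta\downarrow0$, the following are equivalent: $e(\delta)\to0$; $e_\alpha(\delta)\to0$; $\kappa_\infty=0$ and $\tau(\delta)\to0$.*

*(ii) If $\rho$ is coherent or law invariant, then for all $\delta\in(0,1]$,*

$$C_1\big(\kappa(1)+\tau(\delta)\big)\le e(\delta)\le e_\alpha(\delta)\le C_2\big(\kappa(1)+\tau(\delta)\big).$$

**Proof** For (i), necessity follows from Theorem 2. For sufficiency, let $\delta\downarrow0$ and then $L\to\infty$ in Theorem 1. In (ii), $\kappa$ is constant by Lemma 3, so we take $L=1$. □

Both assumptions are in force in Sects. 5.1 and 5.2.

### 5.1 Coherent risk measures

A law invariant coherent risk measure has a Kusuoka representation $\rho=\sup_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\beta\,d\mu(\beta)$ [15, 16]. The factor in Theorem 1 of [8] is $\phi^*:=\sup_{\mu\in\mathcal M}\int(1-\beta)^{-1}d\mu(\beta)$.

**Corollary 1** *Let $\rho$ be coherent.*

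*(i) $e(\delta)\to0$ if and only if $\rho$ is law invariant and $\tau(\delta)\to0$.*

*(ii) $e(\delta)=O(\delta)$ if and only if $\rho$ is law invariant and $\phi^*<\infty$.*

*(iii) Suppose that $\rho$ is real-valued and coherent on all of $L^1$, as in [8]. Then either $\rho$ is law invariant and $e(\delta)$ is of exact order $\delta$, or it is not and $\inf_{\delta>0}e(\delta)>0$.*

**Proof** Part (i) follows from Theorem 3 and Lemma 3. For law invariant $\rho$ and $\delta\le1$,

$$\tau(\delta)=\sup_{\mu\in\mathcal M}\int\min\{1,\delta/(1-\beta)\}\,d\mu(\beta).$$

So $\tau(\delta)/\delta$ increases to $\phi^*$ as $\delta\downarrow0$, which gives (ii). In (iii), $\rho$ is norm continuous [13]. Hence $\tau(\delta)=O(\delta)$, and law invariance on $L^\infty$ extends to $L^1$. Also $\tau(\delta)\ge\delta$ by Lemma 2. □

The failure without law invariance is abrupt. A risk measure squeezed between two arbitrarily close CVaRs can have the largest possible noise defect.

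**Example 1** Add one stress scenario to CVaR:

$$\rho(X):=\max\{\mathrm{CVaR}_\beta(X),\ \mathbb E[X|E]\},\qquad 0<\mathbb P(E)<1-\beta\le\tfrac12 .$$

Then $\mathrm{CVaR}_\beta\le\rho\le\mathrm{CVaR}_{1-\mathbb P(E)}$. Take $E_1\subset E$ of small positive probability, and put $Z=M1_{E_1}$. Let $Y$ equal $0$ on $E_1$, $-1$ on $E\setminus E_1$, and $\mathbb P(E\setminus E_1)/\mathbb P(E^c)$ on $E^c$. Then $\|Y\|\le1$ and $\mathbb E[Y|Z]=0$.

For large $M$, the conditional expectation attains the maximum at both $Z$ and $Z+Y$. Thus $\rho(Z)-\rho(Z+Y)=1-\mathbb P(E_1)/\mathbb P(E)$. Hence $\kappa\equiv1$, and $e(\delta)\ge C_1$ for all $\delta$, however close $\mathbb P(E)$ is to $1-\beta$.

### 5.2 Law invariant convex risk measures

Here $\kappa\equiv0$, so the error has exact order $\tau(\delta)$. Up to constants, no further information about $\rho$ improves the worst-case bound. In particular, the benefit of a smooth risk spectrum seen in the experiments of [8] does not change the worst-case order.

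**Example 2** The following coherent risk measures have $\phi^*=\infty$, so Theorem 1 of [8] gives no bound for them.

- The higher moment risk measure $\min_z\{z+a\|(X-z)^+\|_p\}$ with $a,p>1$ [17] has $\tau(\delta)=\min\{1,a\delta^{1/p}\}$. Its error has order $\delta^{1/p}$.
- For the worst-case expectation over a Kullback–Leibler ball of radius $r>0$, the weight $\tau(\delta)$ is the largest $p$ with $p\log\frac p\delta+(1-p)\log\frac{1-p}{1-\delta}\le r$. Its error has order $1/\log(1/\delta)$.

**Example 3** Consider the optimized certainty equivalent $\rho(X)=\inf_z\{z+\mathbb E[\Phi(X-z)]\}$ [18]. Here $\Phi$ is finite, convex and non-decreasing, with $\Phi(0)=0$ and $\Phi(s)\ge s$. Let $a_-<1$ and $a_+\in[1,\infty]$ be its slopes at $-\infty$ and $+\infty$. For $X=t1_A$ the infimum can be restricted to $z\in[0,t]$. Dividing by $t$ and letting $t\to\infty$ gives

$$\tau(\delta)=\min\{a_+\delta,\ 1-a_-(1-\delta)\}.$$

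So the error has order $\delta$ if $\Phi$ is Lipschitz, and it does not vanish otherwise.

The entropic risk measure $\vartheta^{-1}\log\mathbb E[e^{\vartheta X}]$, $\vartheta>0$, is in the second class. A Kullback–Leibler *constraint* thus admits convex approximations with vanishing error, while the corresponding *penalty* does not. For SIR this can be seen directly. If $h$ is uniform on $[0,n]$ with $n\in\mathbb N$, then

$$Q(-u)-Q(0)=\vartheta^{-1}\log\big(1+u(e^\vartheta-1)\big),\qquad u\in[0,1].$$

This function is strictly concave and does not depend on $n$.

### 5.3 Dependent first-stage costs

Without positive homogeneity, law invariance is no longer necessary. A natural example is background risk, such as a random first-stage cost $Z_0=c^Tx$. Footnote 1 of [8] allows such a cost if $c$ is independent of $h$. We can drop this independence at a sharp price.

**Proposition 1** *Let $\rho_0$ be a law invariant coherent risk measure on $L^1$ with maximum distortion $\phi^*$. Let $Z_0\in L^1$ be arbitrary, and put $\rho(X):=\rho_0(X+Z_0)$. Under Assumption 1,*

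$$e_\alpha(\delta)\le C_2\,\phi^*\big(3\sqrt{\mathbb E|Z_0|\,\delta}+\delta\big).$$

*For SIR with $\rho_0=\mathrm{CVaR}_{1/2}$ and $\delta=n^{-2}$, $n\in\mathbb N$, there is $Z_0$ with $\mathbb E|Z_0|=1$ and $e(\delta)\ge\sqrt\delta/4$.*

**Proof** We have $|\rho-\rho_0|\le\phi^*\mathbb E|Z_0|$. Hence $\kappa(L)\le2\phi^*\mathbb E|Z_0|/L$ and $\rho^\infty=\rho_0$, so $\tau(L\delta)\le\phi^*L\delta$. Apply Theorem 1 with $L=\max\{1,\sqrt{\mathbb E|Z_0|/\delta}\}$.

For the lower bound, let $h$ be uniform on $[0,2n^2]$, so that $h\in\mathcal H_\delta$. Put

$$E:=\{n^2-n<h\le n^2+n,\ \lceil h\rceil-h<\tfrac12\},\qquad Z_0:=2n1_E .$$

Then $\mathbb P(E)=1/(2n)$, and $E\cup\{h>n^2+n\}$ has probability $1/2$. For $u\in[0,1]$, the cost $\lceil h+u\rceil+Z_0$ is at least $n^2+n+1$ on this event, and at most $n^2+n+1$ outside it. Therefore

$$Q(-u)-Q(0)=(1-1/n)\,u+\min\{2u,1\}/n .$$

At $u=1/2$ this exceeds its chord over $[0,1]$ by $1/(2n)$. So every convex approximation has error at least $1/(4n)$. □

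**Remark 2** Neither Assumption 1(c) nor Assumption 2 can be omitted from Theorem 3.

If Assumption 2 fails, then $g^k=0$ almost everywhere in the proof of Theorem 1. No pairs are needed, and $e_\alpha(\delta)\le C\tau(\delta)$ whatever the value of $\kappa$.

If integer variables may have zero cost, then $v(s)=\lceil s\rceil-s$ is allowed. Take $\rho=\mathrm{CVaR}_{1/2}(\cdot+1_E)$ with $\mathbb P(E)=1/2$, so that $\kappa_\infty=0$ and $\tau(\delta)\to0$. For every $n$, there is $h$ uniform on $[0,n]$ with $E=\{\lceil h\rceil-h<1/2\}$. Then $Q(0)=Q(1)=5/4$ and $Q(1/2)=7/4$, so the error does not vanish.

## 6 Conclusion

Under Assumptions 1 and 2, the tail weight and the noise defect decide whether a dispersed right-hand side forces a risk-averse MIR model to be nearly convex. Among coherent risk measures, the hypotheses of [8] are exactly those needed for a linear error bound. For coherent or law invariant risk measures, no convex approximation improves on the worst-case order of the α-approximation.

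Several questions remain. For convex risk measures that are neither coherent nor law invariant, we determine whether the error vanishes, but the two sides of (1) may differ in order. Our upper bound does not cover second-stage costs with infinite support, and we have not considered non-convex risk measures such as the value-at-risk. Finally, the lower bound uses a right-hand side adapted to $\rho$, and the error may be smaller for a prescribed family of distributions.
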